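# A Short Proof of Acceleration in Distributed Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Maros and Scutari (NeurIPS 2022). It states that a Nesterov-type method with gradient tracking solves high-dimensional constrained least squares over a network, up to a statistical tolerance, at rate $1-1/\sqrt{32\kappa}$, where $\kappa$ is the restricted condition number. We give a short, self-contained proof with the same rate and tolerance. The key fact is that, apart from a geometrically decaying term, the disagreement among the gradient trackers factors through the design matrix. The factor obeys a one-step Euclidean recursion in sample space, so sums over past iterates never arise and one potential function suffices. The proof also relaxes the connectivity requirement and shows that restricted smoothness of the local losses need not be assumed.

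## 1 Introduction

Suppose $N=mn$ observations $(x_j,b_j)\in\mathbb R^d\times\mathbb R$ are divided among $m$ agents that communicate along the edges of a graph. Agent $i$ holds the $n$ observations indexed by $\mathcal S_i$. To estimate a parameter $\theta^\star$, the agents seek

$$
\widehat\theta\in\operatorname*{argmin}_{\theta\in\mathcal C}\Big\{f(\theta)\triangleq\frac1m\sum_{i=1}^m f_i(\theta)\Big\},\qquad f_i(\theta)\triangleq\frac1{2n}\sum_{j\in\mathcal S_i}(x_j^\top\theta-b_j)^2. \tag{1}
$$

Here $\mathcal C\triangleq\{\theta\in\Omega:\mathcal R(\theta)\le R\}$, the set $\Omega\ni0$ is closed and convex, and $\mathcal R$ is a norm, such as the $\ell_1$ or nuclear norm.

When $d\gg N$, the loss is well conditioned only along restricted directions. Agarwal, Negahban and Wainwright [1] showed that this is enough for projected gradient descent to reach statistical precision at a linear rate. Maros, Scutari, Sun and Cheng [7] extended the result to networks. Maros and Scutari [6, Theorem 2] then reduced the iteration count from $\mathcal O(\kappa\log(1/\varepsilon))$ to $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$. That theorem is the subject of this paper.

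### 1.1 Gradient tracking in high dimensions: Existing analyses and their difficulties

For globally smooth losses, the error of gradient tracking [3] satisfies a one-step recursion in Euclidean norm [8, 10], and accelerated distributed methods can be treated as inexact centralized ones [5, 11, 13]. These arguments use global Lipschitz constants of the gradients, which diverge with $d/N$ for typical designs.

The high-dimensional analyses instead test the tracking error along restricted directions, and the resulting bounds involve every past iterate. This history is handled by a $z$-transform in [7], and it also appears in recent work on quantile regression [12].

The only proof of the accelerated theorem that we know is the original one [6, Appendices A.4 and A.7], which takes this route. **First**, it unrolls the tracker into a sum of bilinear forms and bounds each one entry by entry in the gossip matrix. **Second**, it balances four contraction ratios in a Lyapunov inequality with memory. **Third**, it removes the memory using an auxiliary sequence and a $2\times2$ comparison system. Our proof needs none of these steps.

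### 1.2 Main contributions

**Tracking in sample space:** Every difference of local gradients lies in the row space of the pooled design matrix. We follow its coefficient vector in $\mathbb R^N$ and move the design matrix onto the test direction, where restricted smoothness controls it. This restores the classical one-step recursion.

**One potential function:** We view the algorithm as a perturbed Nesterov iteration for an objective that does not depend on the network. The theorem follows by adding one descent inequality and one tracking inequality.

**Weaker hypotheses:** The factor $m^{3/2}$ in the connectivity condition becomes $m^{1/2}$. A rescaling of the proof removes the local smoothness assumption.

The other ingredients are known, and we reprove them. Lemma 1 is the cone inequality of [1, Lemma 1]. Proposition 1 is the standard potential computation for Nesterov's method [2, 9], applied to the penalized objective of [6] with exact averaging in place of the gossip matrix. The Hölder bound on the initial noise is also from [6]. Vectors in sample space are gossiped explicitly by the COLA algorithm [4]; here they are only a device of the analysis.

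## 2 Setup and Background

We use the assumptions of [6]. The norm $\|\cdot\|$ on $\mathbb R^d$ and $\mathbb R^N$ is Euclidean.

• **Design matrices:** Let $A\in\mathbb R^{N\times d}$ have rows $x_j^\top/\sqrt N$. Let $A_i\in\mathbb R^{N\times d}$ have row $x_j^\top/\sqrt n$ for $j\in\mathcal S_i$ and zero rows elsewhere. Then $\nabla^2f=A^\top A$, and

$$
\nabla^2f_i=A_i^\top A_i=\sqrt m\,A^\top A_i,\qquad \frac1m\sum_{i=1}^m\|A_iu\|^2=\|Au\|^2 . \tag{2}
$$

In particular, $\|A_iu\|\le\sqrt m\,\|Au\|$.

• **RSC & RSM:** The first-order Taylor remainders of $f$ and $f_i$ are $\frac12\|Au\|^2$ and $\frac12\|A_iu\|^2$. Restricted strong convexity (RSC) and restricted smoothness (RSM) therefore read as follows.

**Assumption 1** (Global RSC & RSM). *With $\kappa\triangleq L/\mu\ge1$, for all $u\in\Omega-\Omega$,*

$$
\frac\mu4\|u\|^2-\frac{\tau_\mu}2\mathcal R^2(u)\le\frac12\|Au\|^2\le L\|u\|^2+\frac{\tau_L}2\mathcal R^2(u). \tag{3}
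$$

**Assumption 2** (Local RSM). *For all $i$ and all $u\in\Omega-\Omega$,*

$$
\frac12\|A_iu\|^2\le\gamma_\ell\|u\|^2+\frac{\tau_\ell}2\mathcal R^2(u). \tag{4}
$$

• **Decomposable regularizer:** We write $\mathcal R^*$ for the dual norm of $\mathcal R$ and $\Pi$ for Euclidean projection.

**Assumption 3.** *There are subspaces $\mathcal M\subseteq\bar{\mathcal M}$ such that $\mathcal R(u+u')=\mathcal R(u)+\mathcal R(u')$ for $u\in\mathcal M$ and $u'\in\bar{\mathcal M}^\perp$. We denote by $\Psi\ge0$ the least constant such that $\mathcal R(u)\le\Psi\|u\|$ on $\bar{\mathcal M}$.*

• **The network:** Let $J\triangleq\mathbf 1\mathbf 1^\top/m$.

**Assumption 4.** *The gossip matrix $W$ is symmetric, entrywise nonnegative and compatible with the graph. It satisfies $W\mathbf 1=\mathbf 1$ and $\rho\triangleq\|W-J\|_2<1$.*

## 3 The Algorithm

**Algorithm 1** (Maros and Scutari [6]). Set $\alpha=2L$ and $\beta=1/\sqrt{8\kappa}$. Start from $\theta_i^0=v_i^0=z_i^{-1}=0$ and $y_i^{-1}=\nabla f_i(0)$. For $t=0,1,\dots$, agent $i$ computes

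$$w_i^t=\frac{\theta_i^t+\beta v_i^t}{1+\beta},\qquad z_i^t=\sum_jW_{ij}w_j^t,\tag{5a}$$

$$y_i^t=\sum_jW_{ij}\big(y_j^{t-1}+\nabla f_j(z_j^t)-\nabla f_j(z_j^{t-1})\big),\tag{5b}$$

$$v_i^{t+1}=\Pi_{\mathcal C}\Big((1-\beta)v_i^t+\beta z_i^t-\frac1{\alpha\beta}\,y_i^t\Big),\tag{5c}$$

$$\theta_i^{t+1}=(1-\beta)\theta_i^t+\beta v_i^{t+1}.\tag{5d}$$

The coefficient $1/(\alpha\beta)$ is the one analyzed in [6, (23d)]; it is misprinted as $\alpha/\beta$ in [6, (15)]. Each of $\theta_i^t,v_i^t,w_i^t,z_i^t$ lies in $\mathcal C$, being a projection onto $\mathcal C$ or a convex combination of points of $\mathcal C$.

## 4 Statistical-Computational Guarantees

Let $\Delta^\star\triangleq\theta^\star-\widehat\theta$. The tolerance of [6] is

$$\Delta\triangleq2\mathcal R(\Pi_{\mathcal M^\perp}\theta^\star)+2\mathcal R(\Delta^\star)+\Psi\|\Delta^\star\|.$$

We also set

$$
\ell\triangleq2\gamma_\ell+8\Psi^2\tau_\ell,\qquad G\triangleq\frac{2R}m\sum_{i=1}^m\mathcal R^*(\nabla f_i(\theta^\star)),\tag{6}
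$$

$$
L^0\triangleq f(0)-f(\widehat\theta)+\frac\mu8\|\widehat\theta\|^2+\beta\sqrt m\,\rho\Big(\frac12\|A\theta^\star\|^2+2G\Big).\tag{7}
$$

**Theorem 1.** *Suppose that Assumptions 1–4 hold, that*

$$\Psi^2\tau_\mu\le\frac\mu{32},\qquad\Psi^2\tau_L\le\frac\mu{192},\tag{8}$$

*and that*

$$\rho\le\frac{\mu}{8\mu+384\sqrt m\,\ell}.\tag{9}$$

*Let $\widehat\theta$ be any solution of (1) with $\mathcal R(\widehat\theta)=R$. Then, for all $t\ge0$, the iterates of Algorithm 1 satisfy*

$$
\begin{aligned}
\frac1m\sum_{i=1}^m\big(\|\theta_i^t-\widehat\theta\|^2+\|v_i^t-\widehat\theta\|^2\big)\le{}&\frac8\mu\Big(1-\frac1{\sqrt{32\kappa}}\Big)^tL^0\\
&+\frac{32\tau_\mu+24\tau_L}\mu\,\Delta^2+\frac{192\,\tau_\ell\sqrt m\,\rho}\mu\,\Delta^2 .
\end{aligned}\tag{10}
$$

The statement of [6, Theorem 2] requires $\Psi^2\max\{\tau_\mu,\tau_L\}$ to be small. The explicit form of that requirement, [6, (37)], is $(8\tau_\mu+24\tau_L)\Psi^2\le\mu/8$, which implies (8). The following corollary is therefore that theorem in full.

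**Corollary 1** (Theorem 2 of [6]). *Suppose that Assumptions 1–4 and (8) hold and that, with $C_1=1/3080$,*

$$
\rho\le C_1\min\Big\{\kappa^{-1/2},\ \frac{L\kappa^{-1}}{m^{3/2}\big(\gamma_\ell+\Psi^2(\tau_\ell+\tau_L)\big)}\Big\}.\tag{11}
$$

*Then, for any solution $\widehat\theta$ with $\mathcal R(\widehat\theta)=R$,*

$$
\frac1m\sum_{i=1}^m\|\theta_i^t-\widehat\theta\|^2\le\frac8\mu\Big(1-\frac1{\sqrt{32\kappa}}\Big)^tL^0+\mathcal O\Big(\frac{\tau_\mu+\tau_L}\mu\Delta^2+\frac{\tau_\ell\sqrt m\,\rho}\mu\Delta^2\Big),\tag{12}
$$

*with a universal implied constant. When $\theta^\star\in\Omega$, as the proof of [6, Lemma 3] presupposes, $L^0$ may also be replaced by the expression in [6, (33) and (38)]:*

$$
L^0_{\rm MS}\triangleq f(0)-f(\widehat\theta)+\Big(\frac\mu{16}+\frac{\beta\mu}2\Big)\|\widehat\theta\|^2+\beta m^{3/2}\rho\,\big(2G+3\ell\|\Delta^\star\|^2\big).
$$

**Corollary 2** (No local assumption). *Suppose that Assumptions 1, 3, 4 and (8) hold, and that $\rho\le1/(800\,m\kappa)$. Then (10) holds with its last two terms replaced by $(32\tau_\mu+25\tau_L)\Delta^2/\mu$.*

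We add two comments. **(i)** We obtain the network error $\tau_\ell\sqrt m\,\rho\,\Delta^2/\mu$ as stated in [6, Theorem 2]. The bound derived in [6, Theorem 3] has $m^{3/2}$ in place of $\sqrt m$ and also assumes $W\succeq0$. **(ii)** For sparse Gaussian regression, [6, (19)] requires $\rho\lesssim m^{-5/2}\kappa^{-1}$. Corollary 2 requires only $\rho\lesssim m^{-1}\kappa^{-1}$, for any division of the samples into equal parts.

## 5 Conclusions

Measured in sample space, the tracking error for least squares satisfies the same kind of recursion in high dimensions as in the globally smooth case. The accelerated guarantee of [6] then follows from the usual Nesterov potential with one tracking term added. Like the original proof, ours uses that the losses are quadratic.

## A Appendix

Sec. A.1 fixes notation. Sec. A.2 deduces Theorem 1 from two propositions, Sec. A.3 derives the corollaries, and Sec. A.4 proves the propositions. No outside result is used.

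### A.1 Notation

A bold letter denotes a tuple $\mathbf u=(u_1,\dots,u_m)$ of vectors in $\mathbb R^d$ or $\mathbb R^N$, and $\bar u$ denotes its mean. Tuples carry the **averaged** inner product and its norm:

$$\langle\mathbf u,\mathbf u'\rangle\triangleq\frac1m\sum_i\langle u_i,u_i'\rangle,\qquad\|\mathbf u\|^2=\|\bar u\|^2+\|\mathbf u-J\mathbf u\|^2.$$

The matrices $W$ and $J$ act across the blocks of a tuple, while $A$ and $A^\top$ act within each block, so the two actions commute. We write

$$
\widehat{\boldsymbol\theta}\triangleq(\widehat\theta,\dots,\widehat\theta),\qquad\tilde{\mathbf u}\triangleq\mathbf u-\widehat{\boldsymbol\theta},\qquad E_t\triangleq\|\tilde{\boldsymbol\theta}^t\|^2+\|\tilde{\mathbf v}^t\|^2,\qquad\sigma\triangleq\sqrt m\,\rho .
$$

Thus $E_t$ is the left side of (10). Note that $L\beta^2=\mu/8$ and $\beta\le3/8$.

### A.2 Proof of Theorem 1

Consider the convex quadratic

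$$
g(\mathbf u)\triangleq f(\bar u)-f(\widehat\theta)+\frac\mu8\|\mathbf u-J\mathbf u\|^2 .
$$

Its gradient for the averaged inner product has blocks $\nabla f(\bar u)+\frac\mu4(u_i-\bar u)$. Define

$$
\mathbf p^t\triangleq(1-\beta)\mathbf v^t+\beta\mathbf w^t,\qquad e_i^t\triangleq y_i^t-\nabla f(\bar w^t)-\frac\mu4(z_i^t-\bar w^t).\tag{13}
$$

Since $1/(\alpha\beta)=4\beta/\mu$ and $\boldsymbol\theta^t=(1+\beta)\mathbf w^t-\beta\mathbf v^t$, steps (5c) and (5d) become

$$
\mathbf v^{t+1}=\Pi_{\mathcal C^m}\Big(\mathbf p^t-\frac{4\beta}\mu\big(\nabla g(\mathbf w^t)+\mathbf e^t\big)\Big),\qquad\boldsymbol\theta^{t+1}-\mathbf w^t=\beta(\mathbf v^{t+1}-\mathbf p^t).\tag{14}
$$

This is Nesterov's method for $g$ with gradient error $\mathbf e^t$. The network enters only through that error. Under the hypotheses of Theorem 1, we have the following two bounds.

**Proposition 1** (Descent). *Let $V_t\triangleq g(\boldsymbol\theta^t)+\frac\mu8\|\tilde{\mathbf v}^t\|^2+\tau_\mu\Delta^2$. Then $V_t\ge\frac\mu8E_t$ and*

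$$
V_{t+1}\le(1-\beta)V_t+\beta\Big[\frac\mu{64}(E_t+E_{t+1})+\Big(2\tau_\mu+\frac32\tau_L\Big)\Delta^2-\langle\mathbf e^t,\tilde{\mathbf v}^{t+1}\rangle\Big].
$$

*Proof.* See Sec. A.4.2. □

**Proposition 2** (Tracking). *There are numbers $T_t\ge0$, with $T_0=\frac12\|A\theta^\star\|^2+2G$, such that*

$$
\sigma T_{t+1}+|\langle\mathbf e^t,\tilde{\mathbf v}^{t+1}\rangle|\le(1-\beta)\sigma T_t+\frac\mu{64}(E_t+E_{t+1})+12\sigma\tau_\ell\Delta^2 .
$$

*Proof.* See Sec. A.4.3. □

Set $\Phi_t\triangleq V_t+\beta\sigma T_t$ and $\delta\triangleq(2\tau_\mu+\frac32\tau_L+12\sigma\tau_\ell)\Delta^2$. Add $\beta$ times the second inequality to the first, and use $\frac\mu8E_t\le\Phi_t$:

$$
\Phi_{t+1}\le(1-\beta)\Phi_t+\frac\beta4(\Phi_t+\Phi_{t+1})+\beta\delta .
$$

Equivalently,

$$\Phi_{t+1}-2\delta\le q\,(\Phi_t-2\delta),\qquad q\triangleq\frac{1-3\beta/4}{1-\beta/4}\le1-\frac\beta2=1-\frac1{\sqrt{32\kappa}}.$$

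Since $\Phi_0=L^0+\tau_\mu\Delta^2\le L^0+2\delta$, we obtain $\frac\mu8E_t\le\Phi_t\le q^tL^0+2\delta$. As $L^0\ge0$, this gives (10). ∎

### A.3 Proofs of Corollaries 1–2

#### A.3.1 Proof of Corollary 1

Condition (11) gives $\rho\le C_1$ and $\sigma\ell\le8C_1\mu$. Hence $\rho(8\mu+384\sqrt m\,\ell)\le3080\,C_1\mu=\mu$, and (12) follows from Theorem 1.

It remains to match the printed prefactor $L^0_{\rm MS}$. Write (10) as $E_t\le U\lambda^t+\epsilon$, with $U=8L^0/\mu$ and $\lambda=1-\beta/2$, and put $a_t=\|\tilde{\boldsymbol\theta}^t\|^2$. By (5d) and convexity,

$$a_{t+1}\le(1-\beta)a_t+\beta(E_{t+1}-a_{t+1}).$$

Since $a_0=E_0/2$ and $\frac34(1-\beta)+\beta\lambda\le\frac34(1+\beta)\lambda$, induction gives $a_t\le\frac34U\lambda^t+\epsilon$.

Next, $V_0\ge\frac\mu8E_0$ says that $f(0)-f(\widehat\theta)\ge\frac\mu8\|\widehat\theta\|^2-\tau_\mu\Delta^2$. Also, (2), (4), Lemma 1 below at $\theta=0$, and $\mathcal R(\Delta^\star)\le\Delta$ give

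$$\tfrac12\|A\theta^\star\|^2\le\|A\widehat\theta\|^2+\|A\Delta^\star\|^2\le\ell\|\widehat\theta\|^2+\ell\|\Delta^\star\|^2+3\tau_\ell\Delta^2.$$

With $\sigma\ell\le\mu/2$, these two bounds yield $\frac34L^0\le L^0_{\rm MS}+(\tau_\mu+\sigma\tau_\ell)\Delta^2$. The last term is absorbed by the tolerance in (12). □

#### A.3.2 Proof of Corollary 2

Assumption 2 enters the proof of Theorem 1 only through (23) below. In Sec. A.4.3, divide $\mathbf h^t$, $\mathbf r^t$ and $G$ by $\sqrt m$, and replace $(\sigma,\gamma_\ell,\tau_\ell)$ by $(m\rho,L,\tau_L)$.

The recursion in (20) and the bound (22) remain valid. Since $\|A_iu\|/\sqrt m\le\|Au\|$, the bounds (23) now follow from (3) and Lemma 1. The rest of the proof is unchanged, and $L^0$ does not increase.

Now $\ell\le2L+\mu/24$, so the required condition $8\mu\rho+384\sigma\ell\le\mu$ holds when $\rho\le1/(800\,m\kappa)$. The last term of (10) becomes $192\,m\rho\,\tau_L\Delta^2/\mu\le\tau_L\Delta^2/\mu$. □

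### A.4 Supporting results in the proof of Theorem 1

#### A.4.1 The cone inequality

**Lemma 1** (cf. [1, Lemma 1]). *If $\theta\in\mathcal C$ and $u=\theta-\widehat\theta$, then $\mathcal R^2(u)\le8\Psi^2\|u\|^2+2\Delta^2$.*

*Proof.* Let $\theta'=\Pi_{\mathcal M}\theta^\star$, so that $\mathcal R(\widehat\theta-\theta')\le\Delta/2$. Split $u=u_1+u_2$ with $u_1\in\bar{\mathcal M}$ and $u_2\in\bar{\mathcal M}^\perp$. Then $\theta'+u_2=\theta-u_1-(\widehat\theta-\theta')$. Decomposability and $\mathcal R(\theta)\le\mathcal R(\widehat\theta)\le\mathcal R(\theta')+\Delta/2$ give

$$\mathcal R(\theta')+\mathcal R(u_2)=\mathcal R(\theta'+u_2)\le\mathcal R(\theta')+\mathcal R(u_1)+\Delta .$$

Thus $\mathcal R(u)\le2\mathcal R(u_1)+\Delta\le2\Psi\|u\|+\Delta$. Squaring proves the claim. □

#### A.4.2 Proof of Proposition 1

The Taylor remainder of $g$ is $D(\mathbf u)\triangleq\frac12\|A\bar u\|^2+\frac\mu8\|\mathbf u-J\mathbf u\|^2$. For $\mathbf u,\mathbf u'\in\mathcal C^m$, applying (3) and Lemma 1 to the means gives

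$$D(\tilde{\mathbf u})\ge\frac\mu8\|\tilde{\mathbf u}\|^2-\tau_\mu\Delta^2,\tag{15}$$

$$D(\mathbf u-\mathbf u')\le L\|\mathbf u-\mathbf u'\|^2+8\tau_L\Psi^2\big(\|\tilde{\mathbf u}\|^2+\|\tilde{\mathbf u}'\|^2\big)+4\tau_L\Delta^2.\tag{16}$$

Here (15) uses $4\Psi^2\tau_\mu\le\mu/8$, and (16) uses $\frac12\mathcal R^2(a-b)\le\mathcal R^2(a)+\mathcal R^2(b)$. Optimality of $\widehat\theta$ gives

$$g(\mathbf u)=\langle\nabla f(\widehat\theta),\bar u-\widehat\theta\rangle+D(\tilde{\mathbf u})\ge D(\tilde{\mathbf u}),$$

so $V_t\ge\frac\mu8E_t$ by (15).

Drop the index $t$ and write $+$ for $t+1$. Let $\Lambda$ be the linearization of $g$ at $\mathbf w$. Then $\Lambda\le g$ and $\Lambda(\widehat{\boldsymbol\theta})=-D(\tilde{\mathbf w})$. By (5d) and (14),

$$
\begin{aligned}
g(\boldsymbol\theta^+)&=(1-\beta)\Lambda(\boldsymbol\theta)+\beta\Lambda(\mathbf v^+)+\beta^2D(\mathbf v^+-\mathbf p)\\
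&\le(1-\beta)g(\boldsymbol\theta)-\beta D(\tilde{\mathbf w})+\beta\langle\nabla g(\mathbf w),\tilde{\mathbf v}^+\rangle+\beta^2D(\mathbf v^+-\mathbf p).
\end{aligned}\tag{17}
$$

The optimality condition for the projection in (14), tested at $\widehat{\boldsymbol\theta}$, gives

$$
\beta\langle\nabla g(\mathbf w)+\mathbf e,\tilde{\mathbf v}^+\rangle\le\frac\mu4\langle\mathbf p-\mathbf v^+,\tilde{\mathbf v}^+\rangle=\frac\mu8\big(\|\tilde{\mathbf p}\|^2-\|\tilde{\mathbf v}^+\|^2-\|\mathbf v^+-\mathbf p\|^2\big).\tag{18}
$$

By convexity,

$$\|\tilde{\mathbf p}\|^2\le(1-\beta)\|\tilde{\mathbf v}\|^2+\beta\|\tilde{\mathbf w}\|^2\le E_t.\tag{19}$$

Insert (15), (16), (18) and (19) into (17). The terms $\pm\frac{\beta\mu}8\|\tilde{\mathbf w}\|^2$ cancel. So do the terms in $\|\mathbf v^+-\mathbf p\|^2$, because $L\beta^2=\mu/8$. What remains is

$$
V_{t+1}\le(1-\beta)V_t+2\beta\tau_\mu\Delta^2+\beta^2\tau_L\big(8\Psi^2(E_t+E_{t+1})+4\Delta^2\big)-\beta\langle\mathbf e,\tilde{\mathbf v}^+\rangle .
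$$

The claim follows from $\beta\le3/8$ and $3\Psi^2\tau_L\le\mu/64$. □

#### A.4.3 Proof of Proposition 2

**The factorization.** Put $c_i\triangleq\nabla f_i(\theta^\star)$. Define tuples of vectors in $\mathbb R^N$ by

$$
h_i^t\triangleq A_i(z_i^t-\widehat\theta),\qquad r_i^0\triangleq-A_i\theta^\star,\qquad\mathbf r^{t+1}\triangleq(W-J)\mathbf r^t+\mathbf h^{t+1}-\mathbf h^t.\tag{20}
$$

We claim that

$$
\mathbf y^t-J\mathbf y^t=(W-J)^{t+1}\mathbf c+\sqrt m\,A^\top(W-J)\mathbf r^t.\tag{21}
$$

By (2), $\nabla f_i(0)=c_i+\sqrt m\,A^\top r_i^0$, which gives the case $t=0$. Moreover, both sides of (21) obey the recursion

$$\mathbf u^{t+1}=(W-J)\big(\mathbf u^t+\sqrt m\,A^\top(\mathbf h^{t+1}-\mathbf h^t)\big).$$

For the right side this is (20). For the left side it follows from (5b), (2) and $(I-J)W=W-J=(W-J)(I-J)$. This proves (21).

**The error.** Averaging (5b) gives $\bar y^t=\frac1m\sum_j\nabla f_j(z_j^t)$. Let $\boldsymbol\xi\triangleq\mathbf z^t-J\mathbf w^t=(W-J)\tilde{\mathbf w}^t$. Then (13) reads

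$$e_i^t=(y_i^t-\bar y^t)+\frac1m\sum_jA_j^\top A_j\xi_j-\frac\mu4\xi_i .$$

After substituting (21), there are four terms to pair with $\mathbf u\triangleq\tilde{\mathbf v}^{t+1}$.

Each column of $(W-J)^{t+1}$ has Euclidean norm at most $\rho^{t+1}$, hence $\ell_1$ norm at most $\sigma\rho^t$. Also $|\langle c_j,u_i\rangle|\le2R\,\mathcal R^*(c_j)$. Therefore

$$|\langle(W-J)^{t+1}\mathbf c,\mathbf u\rangle|\le\sigma\rho^tG .$$

Cauchy–Schwarz and (2) bound the other three terms:

$$
\begin{aligned}
\sqrt m\,|\langle(W-J)\mathbf r^t,A\mathbf u\rangle|&\le\sigma\|\mathbf r^t\|\,\|A\mathbf u\|,\\
\Big|\frac1m\sum_j\langle A_j\xi_j,A_j\bar u\rangle\Big|&\le\sqrt m\,\|A\boldsymbol\xi\|\,\|A\bar u\|\le\sigma\|A\tilde{\mathbf w}^t\|\,\|A\mathbf u\|,\\
\frac\mu4|\langle\boldsymbol\xi,\mathbf u\rangle|&\le\frac{\mu\rho}4\|\tilde{\mathbf w}^t\|\,\|\mathbf u\|\le\frac{\mu\rho}8(E_t+E_{t+1}).
\end{aligned}
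$$

Summing,

$$
|\langle\mathbf e^t,\tilde{\mathbf v}^{t+1}\rangle|\le\sigma\Big[\rho^tG+\big(\|\mathbf r^t\|+\|A\tilde{\mathbf w}^t\|\big)\|A\tilde{\mathbf v}^{t+1}\|\Big]+\frac{\mu\rho}8(E_t+E_{t+1}).\tag{22}
$$

**The recursion.** By (4) and Lemma 1, $\|A_i(\theta-\widehat\theta)\|^2\le\ell\|\theta-\widehat\theta\|^2+2\tau_\ell\Delta^2$ for $\theta\in\mathcal C$. Averaging over $i$ gives the same bound for $A$. Since $\|\tilde{\mathbf z}^s\|^2\le\|\tilde{\mathbf w}^s\|^2\le E_s$ for every $s$,

$$
\max\big\{\|\mathbf h^t\|^2,\ \|\mathbf h^{t+1}\|^2,\ \|A\tilde{\mathbf w}^t\|^2,\ \|A\tilde{\mathbf v}^{t+1}\|^2\big\}\le Q\triangleq\ell(E_t+E_{t+1})+2\tau_\ell\Delta^2.\tag{23}
$$

Set $T_t\triangleq\frac12\|\mathbf r^t\|^2+2\rho^tG$. By (2), $T_0$ has the stated value. Since $\|\mathbf r^t\|\sqrt Q\le\frac14\|\mathbf r^t\|^2+Q$, the square bracket in (22) is at most $\frac12T_t+2Q$.

By (20), $\|\mathbf r^{t+1}\|^2\le(\rho\|\mathbf r^t\|+2\sqrt Q)^2\le2\rho^2\|\mathbf r^t\|^2+8Q$. Condition (9) gives $\rho\le1/8$, so $T_{t+1}\le\rho T_t+4Q$. Combining the two estimates,

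$$
\sigma T_{t+1}+|\langle\mathbf e^t,\tilde{\mathbf v}^{t+1}\rangle|\le\Big(\frac12+\rho\Big)\sigma T_t+\Big(6\sigma\ell+\frac{\mu\rho}8\Big)(E_t+E_{t+1})+12\sigma\tau_\ell\Delta^2 .
$$

Finally, $\frac12+\rho\le\frac58\le1-\beta$, and (9) says exactly that $6\sigma\ell+\mu\rho/8\le\mu/64$. □
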